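\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Cov}{\mathcal{N}}
\newcommand{\Reg}{\mathcal{R}}

\title{On the Optimality and Regret of the Learning Model Predictive Controller with Varying Initial Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note studies Learning Model Predictive Control (LMPC) for stabilizable and detectable linear-quadratic problems with polyhedral constraints. It is known that a fixed-point of LMPC, reached by repeating the task from one initial condition, is optimal under a Linear Independence Constraint Qualification (LICQ). We keep the controller unchanged, let the initial condition vary arbitrarily in a bounded set, and assume no fixed-point. If the predicted costs stay bounded, a rank condition weaker than LICQ on the limiting predictions makes the optimality gap tend to zero. The condition is needed only outside the region that the data fill densely. When it holds for all limiting predictions and the initial conditions have covering dimension $m$, the total excess cost of $K$ iterations is $O(1)$ for $m<2$, $O(\log K)$ for $m=2$, and $O(K^{1-2/m})$ for $m>2$. For controllable systems and sufficiently long horizons, these bounds need no rank condition. For integer $m$ the rates are attained on suitable cubes near the origin, for every controllable and observable system with an invertible state matrix and every horizon above the controllability index.
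\end{abstract}

\section{Introduction}

A predictive controller plans over a short horizon and relies on a terminal set and a terminal cost to account for the rest of the task. Learning Model Predictive Control (LMPC)~\cite{LMPC,LMPClin} builds both from earlier executions. For linear systems the terminal set is the convex hull of the recorded states, and the terminal cost interpolates the recorded costs-to-go. Safety and monotone improvement are well understood, also from the viewpoint of rollout~\cite{rollout}. Whether the controller learns the \emph{optimal} behavior is a harder question.

The closest answer is due to Rosolia, Lian, Maddalena, Ferrari-Trecate and Jones~\cite[Theorems~1--2]{source}. Suppose that every iteration starts from the same state, that a fixed-point is reached after finitely many iterations, and that the Linear Independence Constraint Qualification (LICQ) holds on its windows of $N-1$ steps, where $N$ is the horizon. They show that the fixed-point solves the infinite-horizon problem, by matching the multipliers of overlapping windows. When the initial condition changes between iterations, there is in general no fixed-point, and the iteration cost is no longer monotone.

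Changing start and goal states are treated in~\cite{abc}, with guarantees of iterative improvement. The nonparametric policies of~\cite{castellano,pan} are built from stored predictive control trajectories and come with performance bounds, but they are different controllers from LMPC. Regret bounds in terms of covering numbers are known for optimistic reinforcement learning on finite-horizon Lipschitz problems~\cite{metric,sinclair}. LMPC is not optimistic: its terminal cost is an upper bound, built from its own suboptimal trajectories. Convergence rates for overlapping time decompositions~\cite{schwarz} concern one fixed problem. We are not aware of an earlier bound on the excess cost of LMPC under arbitrary initial conditions.

We make three contributions, all for the unmodified controller, a stabilizable and detectable problem, and bounded predicted costs.
\begin{enumerate}
\item The optimality gap tends to zero along any bounded sequence of initial conditions, provided that each limiting prediction window satisfies a rank condition or starts in a region filled densely by the data (Theorem~\ref{th:opt}). The rank condition is weaker than LICQ and admits active state constraints. The theorem of~\cite{source} follows for detectable problems, and without detectability it can fail.
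\item We bound the number of suboptimal iterations and the total excess cost by the covering numbers of the set of initial conditions (Theorem~\ref{th:regret}). This requires either the rank condition on all limiting windows, or controllability and a long horizon. The total excess cost of infinitely many iterations is then finite whenever the set has dimension below two.
\item The threshold two and the rates in each integer dimension are exact. They are attained on suitable cubes for every controllable and observable system with an invertible state matrix, at every horizon above the controllability index (Theorem~\ref{th:lower}).
\end{enumerate}

Several tools have classical origins. Lemma~\ref{lem:convex} is a quantitative form of the differentiability argument of Benveniste and Scheinkman~\cite{bs}, and a one-sided version of Glaeser's inequality~\cite{glaeser}. Lemma~\ref{lem:eb} turns the multiplier matching of~\cite{source} into an error bound in the spirit of~\cite{luo}. The use of densely visited states resembles real-time dynamic programming~\cite{rtdp}. Sums of covering numbers over scales appear in~\cite{sinclair}, and the exponent $2/m$ is familiar from polyhedral approximation~\cite{dudley}.

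\textit{Notation:} The Euclidean norm is $|\cdot|$, and $|x|_P^2=x^\top Px$. The closed ball of radius $r$ about the origin is $\Ball(r)$. Convex functions may take the value $+\infty$, and $\partial f$ is the subdifferential. We write $z=(x,u)$. The letters $c$ and $C$ denote positive constants that may change from line to line. We use the following fact~\cite[Theorem~10.8]{rock}: finite convex functions that converge pointwise to a finite limit on an open convex set converge uniformly on its compact subsets.

\section{Problem Formulation}

The system and its constraints are
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\X=\{x\in\Real^n:F_xx\le b_x\},\qquad u_t\in\U=\{u\in\Real^d:F_uu\le b_u\},
\end{equation}
where $b_x$ and $b_u$ have positive entries. A pair $(x,u)$ is \emph{admissible} if $u\in\U$ and $Ax+Bu\in\X$. A trajectory is admissible if all its pairs are. The optimal cost is the convex function
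\begin{equation}\label{eq:ocp}
J^*(x)=\inf\Big\{\sum_{t=0}^\infty h(z_t)\;:\;(z_t)_{t\geq0}\text{ is an admissible trajectory with }x_0=x\Big\}.
\end{equation}
For $x\in\X$ this is the usual constrained problem. Leaving $x_0$ unconstrained lets us differentiate value functions on the boundary of $\X$.

\begin{assumption}\label{as:cost}
The running cost is $h(x,u)=|x|_Q^2+|u|_R^2$ with $Q\succeq0$ and $R\succ0$. The pair $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable.
\end{assumption}

Choose $O$ such that $A+OQ^{1/2}$ is Schur stable, and write the dynamics as $x_{t+1}=(A+OQ^{1/2})x_t-OQ^{1/2}x_t+Bu_t$. This gives a constant $\kappa\geq 1$ such that every solution, admissible or not, satisfies
\begin{equation}\label{eq:detect}
\sum_{t\le T}|x_t|^2+\sum_{t<T}|u_t|^2\le\kappa\Big(|x_0|^2+\sum_{t<T}h(z_t)\Big)\qquad\text{for all }T.
\end{equation}
In particular, trajectories of finite cost tend to zero. Let $P$ be the stabilizing solution of the Riccati equation and $u=\Gamma x$ the unconstrained optimal feedback. With $\bar A=A+B\Gamma$ and $\bar R=R+B^\top PB$, we have
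\begin{equation}\label{eq:squares}
h(x,u)+|Ax+Bu|_P^2-|x|_P^2=|u-\Gamma x|_{\bar R}^2 .
\end{equation}

The task is executed repeatedly. Iteration $j\geq1$ starts at $x_0^j=s^j$ and produces the trajectory $(z_t^j)_{t\ge0}$.

\begin{assumption}\label{as:data}
An admissible trajectory $(z_t^0)_{t\geq0}$ of finite cost with $x_0^0\in\X$ is given. The initial conditions $s^1,s^2,\ldots$ belong to a bounded set $\Sset\subset\X$ on which $J^*$ is bounded.
\end{assumption}

The points $s^j$ may be chosen by an adversary who knows all past data. We define the cost-to-go, the \emph{gap} and the \emph{regret} as
\[
J_t^j=\sum_{k\ge t}h(z_k^j),\qquad g^j=J_0^j-J^*(s^j),\qquad \Reg_K=\sum_{j=1}^Kg^j .
\]
The next lemma collects consequences of the standard finite-horizon reduction of problem~\eqref{eq:ocp}~\cite{scokaert,bemporad}. It is proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:opt}
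Under Assumptions~\ref{as:cost}--\ref{as:data}, every $s$ in the closure $\bar\Sset$ has a unique optimal trajectory $(z_t^*(s))_{t\geq0}$. On $\bar\Sset$, the function $J^*$ is finite and continuous, each $z_t^*(\cdot)$ is Lipschitz, and $x_t^*(\cdot)\to0$ uniformly. An admissible trajectory from $s$ with cost $J^*(s)+g$ satisfies
\begin{equation}\label{eq:growth}
\sum_{t\ge0}|z_t-z_t^*(s)|^2\le\kappa g .
\end{equation}
\end{lemma}

\section{Learning Model Predictive Control}

We describe the controller of~\cite{LMPClin,source} in terms of the Bellman operator
\[
(\T f)(x)=\inf\{h(x,u)+f(Ax+Bu):(x,u)\text{ admissible}\}.
\]

\subsection{Safe Set and Value Function Approximation}

The data available after iteration $j$ form the compact set $\mathcal D^j=\{(x_t^i,J_t^i):0\le i\le j,\ t\ge0\}\cup\{(0,0)\}$. The point $(0,0)$ is the limit of every stored sequence, and including it corresponds to the closed convex hull used in~\cite{source}. The terminal cost is
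\[
V^j(x)=\min\{\alpha:(x,\alpha)\in\operatorname{Conv}\mathcal D^j\},
\]
with $\min\emptyset=+\infty$. It is convex and lower semicontinuous, and its domain is the convex safe set.

\subsection{LMPC Policy}

Fix a horizon $N\ge1$. At time $t$ of iteration $j$ the controller solves
\begin{equation}\label{eq:lmpc}
\min\ \sum_{k=t}^{t+N-1}h(x_{k|t},u_{k|t})+V^{j-1}(x_{t+N|t})
\end{equation}
over admissible trajectories with $x_{t|t}=x_t^j$. The objective is strongly convex in the inputs, so a feasible problem has a unique minimizer $(x^j_{k|t},u^j_{k|t})$. The controller applies $u_t^j=u_{t|t}^j$. Set
\[
G^j=\T^{N-1}V^{j-1},\qquad W^j=\T G^j .
\]
The value of~\eqref{eq:lmpc} is $W^j(x_t^j)$, which we call the predicted cost.

\begin{assumption}\label{as:feas}
There is $M<\infty$ such that $W^j(s^j)\le M$ for all $j\ge1$.
\end{assumption}

By convexity and Proposition~\ref{prop:basic}(i) below, this holds whenever $\Sset$ lies in the convex hull of finitely many states at which the problem of iteration $1$ is feasible. In particular it holds in the setting of~\cite{source}, where $\Sset=\{x_0^0\}$.

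\subsection{Properties}

For $t\ge1$ let $\delta_t^j=G^j(x_t^j)-W^j(x_t^j)$. Parts (i) and (ii) below are essentially those of~\cite{LMPClin}.

\begin{proposition}\label{prop:basic}
Under Assumptions~\ref{as:cost}--\ref{as:feas}, problem~\eqref{eq:lmpc} is always feasible, and the following hold.
\begin{itemize}
\item[(i)] The functions $\T^pV^j$ are convex, bounded below by $J^*$, and non-increasing in $p$ and in $j$. In particular $J^*\le W^j\le G^j\le V^{j-1}$.
\item[(ii)] For all $j\ge1$ and $t\ge0$,
\begin{equation}\label{eq:decrease}
W^j(x_t^j)=h(z_t^j)+G^j(x_{t+1}^j),\qquad V^j(x_t^j)\le J_t^j\le W^j(x_t^j)-\sum_{k>t}\delta_k^j .
\end{equation}
\item[(iii)] All closed-loop and predicted states and inputs are uniformly bounded. For $t\le k<t+N$,
\begin{equation}\label{eq:mismatch}
|u_{k|t}^j-u_k^j|\le C\sum_{l=t+1}^k\sqrt{\delta_l^j}.
\end{equation}
\end{itemize}
\end{proposition}

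\begin{proof}
We use induction on $j$, so the stored trajectories are admissible and have finite cost. Take a convex combination of data that attains $V^{j-1}(x)$ and apply the same combination of stored inputs. Convexity of $h$ gives $\T V^{j-1}\le V^{j-1}$. Convexity of $J^*$ gives $V^{j-1}\ge J^*$, and adding data can only lower the terminal cost. Since $\T$ is monotone, preserves convexity and fixes $J^*$, part (i) follows.

The identity in~\eqref{eq:decrease} is the principle of optimality. Together with $W^j\le G^j$ it gives recursive feasibility, and summing it over time gives the upper bound on $J_t^j$. The lower bound holds by definition of $V^j$. Boundedness follows from~\eqref{eq:detect} and $W^j(x_t^j)\le M$.

Finally, take the plan of time $l-1$, remove its first input, and append an input that attains $\T V^{j-1}$ at its terminal state. This candidate for time $l$ costs at most $G^j(x_l^j)=W^j(x_l^j)+\delta_l^j$. Strong convexity gives $|u^j_{k|l}-u^j_{k|l-1}|_R^2\le\delta_l^j$ for $l\le k\le l+N-2$. The triangle inequality yields~\eqref{eq:mismatch}.
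\end{proof}

\section{Optimality and Performance Improvement}

We first give a condition under which the gap tends to zero. We then quantify how fast it does so.

\subsection{Optimality}

A \emph{window} is an admissible trajectory $w=(\xi_0,\mu_0,\ldots,\mu_{N-2},\xi_{N-1})$ of $N-1$ steps, with states $\xi_k$ and inputs $\mu_k$. For $t\ge1$, let $w_t^j$ be the window formed by the last $N-1$ steps of the plan computed at time $t-1$. It starts at $x_t^j$ and attains $G^j(x_t^j)$.

\begin{definition}\label{def:regular}
A window is \emph{regular} if, for every $a\in\Real^n$, the dynamics have a solution $(\tilde\xi,\tilde\mu)$ with $\tilde\xi_0=a$ and $\tilde\xi_{N-1}=0$ such that
\begin{itemize}
\item the rows of $F_u$ that are active at $\mu_k$ vanish on $\tilde\mu_k$, for $0\le k\le N-2$;
\item the rows of $F_x$ that are active at $\xi_k$ vanish on $\tilde\xi_k$, for $1\le k\le N-2$.
\end{itemize}
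\end{definition}

This is a rank condition. The LICQ of~\cite[Assumption~3]{source} asks that the matrix of the endpoint conditions, the dynamics and the active constraints have full row rank. The corresponding linear system is then solvable for every right-hand side, so LICQ implies regularity.

Let $\Omega$ be the compact set of all limits of sequences $w_{t_k}^{j_k}$ with $j_k\to\infty$ and $t_k\ge1$. For each $j$, both $\delta_t^j$ and $z_t^j$ tend to zero as $t\to\infty$. By~\eqref{eq:mismatch}, $\Omega$ therefore contains the zero window. The \emph{explored region} $\mathcal E$ is the interior of the closure of $\{x_t^j:j\ge1,\ t\ge0\}$. It may be empty.

\begin{theorem}\label{th:opt}
Let Assumptions~\ref{as:cost}--\ref{as:feas} hold and let $N\geq1$. Suppose that every window in $\Omega$ is regular or starts in $\mathcal E$. Then, as $j\to\infty$,
\[
g^j\to0\qquad\text{and}\qquad\sum_{t\ge0}|z_t^j-z_t^*(s^j)|^2\to0 .
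\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

\begin{corollary}[{\cite[Theorem~2]{source}}, for detectable problems]
Let Assumptions~\ref{as:cost}--\ref{as:data} hold with $s^j=x_0^0$ for all $j$. If the trajectories coincide from some iteration onwards and satisfy the LICQ of~\cite{source}, then they are optimal.
\end{corollary}

\begin{proof}
For large $j$, \eqref{eq:decrease} gives $\sum_t\delta_t^j\le J_0^{j-1}-J_0^j=0$. By~\eqref{eq:mismatch}, the $w_t^j$ are the windows of the fixed-point. They are optimal between their endpoints, so they are the windows at which~\cite{source} imposes LICQ, and they are regular. The only other possible element of $\Omega$ is the zero window. It has no active constraints, so it is regular as soon as any window is. Thus $g^j$ is eventually constant and tends to zero.
\end{proof}

\begin{remark}
By~\eqref{eq:decrease}, $\sum_t\delta_t^j\le W^j(s^j)-W^{j+1}(s^j)$. This tends to zero if $\Sset$ is finite, or if $\bar\Sset$ lies in the interior of the domain of $W^1$. In these cases~\eqref{eq:mismatch} shows that $\Omega$ is also the limit set of the closed-loop windows, so the hypothesis concerns only recorded trajectories.
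\end{remark}

All our proofs use regularity through one property. We say that $f:\Real^n\to[0,\infty]$ is \emph{$L$-smooth at $x$}, where $L>0$, if there are $q\in\Real^n$ and $r>0$ such that
\begin{equation}\label{eq:smooth}
f(x)\le Lr^2\qquad\text{and}\qquad f(x+a)\le f(x)+q^\top a+L|a|^2\quad\text{for }|a|\le r .
\end{equation}
If $f$ is convex, it is then differentiable at $x$ with gradient $q$.

\begin{lemma}\label{lem:smooth}
Let Assumptions~\ref{as:cost}--\ref{as:feas} hold and let $\mathcal W$ be a compact set of regular windows. There are $L,r,\epsilon>0$ such that $G^j$ satisfies~\eqref{eq:smooth} at $x_t^j$ whenever $\operatorname{dist}(w_t^j,\mathcal W)<\epsilon$.
\end{lemma}

\begin{proof}
Fix $w\in\mathcal W$ and choose the solution in Definition~\ref{def:regular} as a linear function $Za$ of $a$. Adding $Za$ changes neither the terminal state nor the constraints that are active at $w$. The other constraints have positive slack near $w$. Hence $w_t^j+Za$ is admissible for all $w_t^j$ near $w$ and all small $a$, with thresholds that depend only on $w$. Its terminal cost is unchanged. Its running cost changes by a term linear in $a$ plus at most $C|a|^2$. Cover $\mathcal W$ by finitely many such neighborhoods, and enlarge $L$ so that $Lr^2\ge M\geq G^j(x_t^j)$.
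\end{proof}

\begin{lemma}\label{lem:convex}
Let $0\le\varphi\le f$ be convex functions, let $f$ be $L$-smooth at $x$, and put $E=f-\varphi$ on the domain of $f$. Then
\begin{itemize}
\item[(i)] $\partial\varphi(x)$ is nonempty, and $|p-\nabla f(x)|^2\le4LE(x)$ for all $p\in\partial\varphi(x)$;
\item[(ii)] $\sqrt{E(x)}\le\sqrt{E(x')}+2\sqrt L\,|x-x'|$ for all $x'$ in the domain of $f$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $e=E(x)$ and $q=\nabla f(x)$, and note that $\sqrt{e/L}\le r$. The function $\varphi$ is finite near $x$, so it has a subgradient $p$. Every subgradient satisfies $(p-q)^\top a\le e+L|a|^2$ for $|a|\le r$. Take $a$ along $p-q$ with $|a|=\sqrt{e/L}$, or let $|a|\to0$ if $e=0$. This proves (i).

For (ii) we may assume that $e>0$ and that $\theta=|x'-x|\sqrt{L/e}$ lies in $(0,1/2)$. The vector $a=(x'-x)/\theta$ has length $\sqrt{e/L}$. By convexity and~\eqref{eq:smooth},
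\[
\varphi(x')\le(1-\theta)\varphi(x)+\theta\big(f(x)+q^\top a+e\big),\qquad f(x')\ge f(x)+\theta q^\top a .
\]
Subtracting gives $E(x')\ge(1-2\theta)e\ge(1-2\theta)^2e$, which is (ii).
\end{proof}

\subsection{Performance Improvement}

The next lemma bounds the remaining gap by the amount by which the closed loop beats its own prediction. It involves a single iteration, so it is unaffected by changes of the initial condition.

\begin{lemma}\label{lem:eb}
Let Assumptions~\ref{as:cost}--\ref{as:feas} hold, let $\tau\geq0$, and let $G^j$ be $L$-smooth at $x_t^j$ for all $t>\tau$. Then
\begin{equation}\label{eq:eb}
J_\tau^j-J^*(x_\tau^j)\le\kappa L\big(W^j(x_\tau^j)-J_\tau^j\big).
\end{equation}
Equivalently, with $\rho=\kappa L/(1+\kappa L)<1$,
\begin{equation}\label{eq:contract}
J_\tau^j-J^*(x_\tau^j)\le\rho\,(W^j-J^*)(x_\tau^j).
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $j$. Let $(z_t')_{t\ge\tau}$ be any admissible trajectory of finite cost with $x_\tau'=x_\tau$. Put $\Delta_t=z_t'-z_t$ and $d_t=x_t'-x_t$. For $t>\tau$, let $q_t=\nabla G(x_t)$ and $p_t\in\partial W(x_t)$. Lemma~\ref{lem:convex}(i) with $\varphi=W$ gives $|p_t-q_t|^2\le4L\delta_t$, and with $\varphi=0$ it gives $|q_t|^2\le4LM$. Set $p_\tau=0$ and recall that $d_\tau=0$. For $t\ge\tau$ and $\theta\in[0,1]$,
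\[
W(x_t)+\theta p_t^\top d_t\le W(x_t+\theta d_t)\le h(z_t+\theta\Delta_t)+G(x_{t+1}+\theta d_{t+1}),
\]
with equality at $\theta=0$. Comparing the derivatives of the outer terms at $\theta=0$ yields
\[
h(z_t')-h(z_t)=\nabla h(z_t)^\top\Delta_t+h(\Delta_t)\ge p_t^\top d_t-q_{t+1}^\top d_{t+1}+h(\Delta_t).
\]
Sum over $t$, use $q_t^\top d_t\to0$, and apply~\eqref{eq:detect} to $\Delta$. We obtain
\[
\sum_{t\ge\tau}h(z_t')-J_\tau\ge\sum_{t>\tau}\Big((p_t-q_t)^\top d_t+\frac{|d_t|^2}{\kappa}\Big)\ge-\frac\kappa4\sum_{t>\tau}|p_t-q_t|^2\ge-\kappa L\sum_{t>\tau}\delta_t .
\]
Taking the infimum over $z'$ and using~\eqref{eq:decrease} proves~\eqref{eq:eb}.
\end{proof}

Near the origin, controllability makes smoothness automatic. Let $\nu$ be the controllability index, that is, the least integer with $\operatorname{rank}[B,AB,\ldots,A^{\nu-1}B]=n$. Fix $\lambda<1$ larger than the spectral radius of $\bar A$. By \emph{problem data} we mean $A,B,Q,R,\X,\U$ and $\lambda$. The following lemma is proved in Appendix~\ref{app:aux}.

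\begin{lemma}\label{lem:local}
Let Assumption~\ref{as:cost} hold and let $(A,B)$ be controllable. There are $r_0\ge r_1>0$ and $c_0,L>0$, depending only on the problem data, such that the following hold for every terminal cost $V^j$, every $p\ge\nu$, and $H=\T^pV^j$.
\begin{itemize}
\item[(i)] On $\Ball(r_0)$ we have $J^*(x)=|x|_P^2$ and $H(x)\le c_0|x|^2$. No constraint of~\eqref{eq:sys} is active along the plan that attains $H(x)$.
\item[(ii)] $H$ is $L$-smooth at every point of $\Ball(r_0)$.
\item[(iii)] $\sqrt{H-J^*}$ is Lipschitz on $\Ball(r_0)$ with constant $c_0\lambda^p$.
\item[(iv)] If $N\ge\nu$, a closed-loop trajectory that reaches $\Ball(r_1)$ remains in $\Ball(r_0)$ afterwards.
\end{itemize}
\end{lemma}

Let $\Cov(r)$ be the least number of balls of radius $r$ that cover $\Sset$.

\begin{theorem}\label{th:regret}
Let Assumptions~\ref{as:cost}--\ref{as:data} hold, together with one of the following conditions.
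\begin{itemize}
\item[(a)] Assumption~\ref{as:feas} holds and every window in $\Omega$ is regular. In this case put $\gamma=1$.
\item[(b)] $(A,B)$ is controllable and $N\ge N_0$, for a threshold $N_0$ that depends only on the problem data and $\Sset$. In this case put $\gamma=\lambda^{2N}$.
\end{itemize}
Then there is a constant $C$ such that, for all integers $p\ge0$ and $K\ge1$,
\begin{align}
\#\{j\geq1:g^j>\gamma4^{-p}\}&\le C\sum_{k=0}^p\Cov(2^{-k}),\label{eq:count}\\
\Reg_K&\le C\gamma\Big(K4^{-p}+\sum_{k=0}^p4^{-k}\Cov(2^{-k})\Big).\label{eq:regret}
\end{align}
In case (a), $C$ may depend on the first trajectory and on the sequence $(s^j)$. In case (b), Assumption~\ref{as:feas} holds automatically, and $C$ depends only on the problem data and $\Sset$.
\end{theorem}

\begin{proof}
In each case we construct a time $\tau\ge1$, an index $j_0$, constants $\rho<1$ and $C_0$, and numbers $a_j\in[0,C_0]$ for $j\geq j_0$. With $y^j=x_\tau^j$, they will satisfy
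\begin{equation}\label{eq:pair}
g^j\le\gamma a_j^2\quad(j\geq j_0),\qquad a_j\le\sqrt\rho\,a_i+C_0|y^i-y^j|\quad(j_0\le i<j).
\end{equation}
Thus two iterations with comparable errors must pass through well separated states.

\emph{Case (a).} By boundedness and the definition of $\Omega$, $\sup_{t\geq1}\operatorname{dist}(w_t^j,\Omega)\to0$. Lemma~\ref{lem:smooth} gives $L$ and $j_0$ such that $G^j$ is $L$-smooth at $x_t^j$ for all $j\ge j_0$ and $t\ge1$. Take $\tau=1$, $E^j=G^j-J^*$ and $e_j=E^j(y^j)\le M$. By~\eqref{eq:eb} at time $0$,
\[
g^j\le\kappa L\big(W^j(s^j)-J_0^j\big)=\kappa L\big(G^j(y^j)-J_1^j\big)\le\kappa Le_j .
\]
For $j_0\le i<j$, Proposition~\ref{prop:basic} and~\eqref{eq:contract} give
\begin{equation}\label{eq:memory}
E^j(y^i)\le V^{j-1}(y^i)-J^*(y^i)\le J_\tau^i-J^*(y^i)\le\rho\,(W^i-J^*)(y^i)\le\rho e_i .
\end{equation}
Lemma~\ref{lem:convex}(ii) then yields $\sqrt{e_j}\le\sqrt{\rho e_i}+2\sqrt L|y^i-y^j|$. Hence~\eqref{eq:pair} holds with $a_j=\sqrt{\kappa Le_j}$.

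\emph{Case (b).} Choose $T_1\geq1$ such that $x_t^*(s)\in\Ball(r_0)$ for all $s\in\Sset$ and $t\ge T_1$. If $N\ge T_1+\nu$, a plan may follow the optimal trajectory for $T_1$ steps. Lemma~\ref{lem:local}(i) then gives $W^j\le M:=\sup_\Sset J^*+c_0r_0^2$ on $\Sset$, by induction on $j$. So Assumption~\ref{as:feas} holds.

Choose $\tau\ge T_1$ with $\tau r_1^2>\kappa(\sup_{s\in\Sset}|s|^2+M)$. By~\eqref{eq:detect}, every iteration $j\geq1$ reaches $\Ball(r_1)$ by time $\tau$, so $x_t^j\in\Ball(r_0)$ for $t\ge\tau$. Choose $N_0\ge\tau+\nu$ such that $\ell:=c_0\lambda^{N-\tau}\le1/(2\sqrt\kappa)$ for $N\ge N_0$.

Put $j_0=1$, $E^j=\T^{N-\tau}V^{j-1}-J^*$ and $e_j=E^j(y^j)$. The function $\sqrt{E^j}$ is $\ell$-Lipschitz on $\Ball(r_0)$ and vanishes at the origin, so $\sqrt{e_j}\le\ell r_0$. A plan that follows the optimal trajectory for $\tau$ steps shows that $g^j\le(W^j-J^*)(s^j)\le E^j(x_\tau^*(s^j))$. By~\eqref{eq:growth},
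\[
\sqrt{g^j}\le\sqrt{e_j}+\ell\sqrt{\kappa g^j},\qquad\text{hence}\qquad g^j\le4e_j .
\]
By Lemma~\ref{lem:local}(ii), Lemma~\ref{lem:eb} applies at time $\tau$ of every iteration, with $\rho$ independent of $N$. So~\eqref{eq:memory} holds again, and $\sqrt{e_j}\le\sqrt{\rho e_i}+\ell|y^i-y^j|$. This gives~\eqref{eq:pair} with $a_j=2\lambda^{-N}\sqrt{e_j}$ and $C_0=2c_0\lambda^{-\tau}\max\{1,r_0\}$.

\emph{Counting.} Let $\beta=(1+\sqrt\rho)/2$, let $k$ be an integer, and let $\alpha\in(2^{-k-1},2^{-k}]$. Consider the indices $j\ge j_0$ with $\beta\alpha<a_j\le\alpha$. By~\eqref{eq:pair}, any two of them satisfy
\[
|y^i-y^j|\ge(\beta-\sqrt\rho)\alpha/C_0\ge c2^{-k}.
\]
By~\eqref{eq:growth}, each satisfies $|y^j-x_\tau^*(s^j)|\le\sqrt\kappa\,2^{-k}$. Since $x_\tau^*(\cdot)$ is Lipschitz, these points $y^j$ lie in $\Cov(2^{-k})$ balls of radius $C2^{-k}$. Comparing volumes, there are at most $C\Cov(2^{-k})$ of them. A number of intervals $(\beta\alpha,\alpha]$ that depends only on $\beta$ covers $(2^{-k-1},2^{-k}]$. Therefore
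\[
\#\{j\ge j_0:2^{-k-1}<a_j\le2^{-k}\}\le C\Cov(2^{-k}).
\]
Each index counted here has $g^j\le\gamma4^{-k}$. As $a_j\le C_0$, only boundedly many negative $k$ occur, and for them $\Cov(2^{-k})\le\Cov(1)$. The iterations before $j_0$ have $g^j\le M$. Summing over $k\leq p$, and bounding every remaining gap by $\gamma4^{-p}$, gives~\eqref{eq:count} and~\eqref{eq:regret}.
\end{proof}

\begin{corollary}\label{cor:rates}
In the setting of Theorem~\ref{th:regret}, suppose that $\Cov(r)\le Cr^{-m}$ for $0<r\le1$. Then
\[
\Reg_K=\begin{cases}O(\gamma),&m<2,\\ O(\gamma\log K),&m=2,\\ O(\gamma K^{1-2/m}),&m>2.\end{cases}
\]
The hypothesis on $\Cov$ always holds with $m=n$.
\end{corollary}

\begin{proof}
In~\eqref{eq:regret}, let $p\to\infty$ if $m<2$, and take $p=\lceil(\log_2K)/m\rceil$ otherwise.
\end{proof}

\section{Tightness of the Regret Bounds}

The dependence on $K$ in Corollary~\ref{cor:rates} cannot be improved. This is so even when the initial conditions are independent and no state or input constraint is ever active.

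\begin{theorem}\label{th:lower}
Let Assumption~\ref{as:cost} hold. Let $(A,B)$ be controllable, $(A,Q^{1/2})$ observable, $A$ invertible, and $N>\nu$. For $1\le m\le n$, let $\Sset$ be a closed $m$-dimensional cube in the interior of $\Ball(r_1)$, with $r_1$ as in Lemma~\ref{lem:local}. Suppose that $0\notin\Sset$ and that one unit edge direction $v$ satisfies $Av\in\operatorname{range}B$. Fix any first trajectory as in Assumption~\ref{as:data}, and draw the $s^j$ independently and uniformly from $\Sset$. Then there is $c>0$ such that
\begin{equation}\label{eq:lower}
\mathbb E\sum_{j=K+1}^{3K}g^j\ge cK^{1-2/m}\qquad\text{for all }K\ge1 .
\end{equation}
Moreover, $\mathbb E\Reg_K$ is $\Theta(1)$ for $m=1$, $\Theta(\log K)$ for $m=2$, and $\Theta(K^{1-2/m})$ for $m>2$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Such cubes exist for every $m\le n$, because $A$ is invertible and $B\ne0$.

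\section{Examples}

\subsection{The Double Integrator}

The example of~\cite{source} has $A=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$, $B=[0,1]^\top$, $Q=I$, $R=1$ and box constraints, so $\nu=2$. For every $N\ge3$, Theorem~\ref{th:lower} gives $\mathbb E\Reg_K=\Theta(\log K)$ on any square close to the origin that avoids it and has an edge along $[-1,1]^\top$. For any $\Sset$ as in Assumption~\ref{as:data} and $N\ge N_0$, the regret is $O(\log K)$ for every sequence of initial conditions, whichever constraints are active. It is bounded if $\Sset$ is a curve of finite length.

\subsection{Optimality without LICQ}

Let $B$ be square and invertible, $\U=\Real^n$ and $N=2$. Every window is regular, with $\tilde\mu_0=-B^{-1}Aa$. Under Assumptions~\ref{as:cost}--\ref{as:feas}, Theorems~\ref{th:opt} and~\ref{th:regret}(a) thus apply for any $\X$. In contrast, the LICQ of~\cite{source} fails whenever a state constraint is active at a time $t\ge1$, because the first state of a window is also fixed by an equality.

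Next, let $\U$ be compact, and let the initial conditions be dense in a compact set $\Sset$ with $A\Sset+B\U\subset\operatorname{int}\Sset$. Every window in $\Omega$ starts in $A\Sset+B\U\subset\mathcal E$. Under Assumptions~\ref{as:cost}--\ref{as:feas}, the gap therefore tends to zero for every horizon. This includes $N=1$, for which no window is regular.

\subsection{The Role of Detectability}

Detectability is not stated in~\cite{source}, whose proof uses the convergence of the optimal trajectory to zero. It cannot simply be omitted. Take $A=2$, $B=R=1$, $Q=0$, $\X=[-1,\infty)$, $\U=[-2,2]$ and $N=2$. Let $s^j=1$ and $x_t^0=2^{-t}$. Then $V^0(x)\ge3x^2$, with equality at the stored states, and
\[
u^2+3(2x+u)^2=3x^2+4(u+3x/2)^2 .
\]
So the first trajectory is a fixed-point of cost $3$, and it satisfies LICQ. The input $u\equiv0$ is admissible and has cost $0$.

\section{Conclusions}

The optimality of LMPC does not depend on repeating one initial condition or on reaching a fixed-point. With bounded predicted costs, a rank condition outside the explored region suffices. When that condition holds on all limiting windows, or the system is controllable and the horizon is long, the regret is governed by the dimension of the set of initial conditions, with a transition at dimension two. We have not obtained a rate when exploration replaces regularity, and we do not claim that the factor $\lambda^{2N}$ is best possible.

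\section{Appendix}

\subsection{Proofs of Lemmas~\ref{lem:opt} and~\ref{lem:local}}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Choose $\epsilon>0$ such that the feedback $u=\Gamma x$ generates admissible trajectories from $\Ball(\epsilon)$. Let $M^*=\sup_\Sset J^*$, and choose $T$ with $T\epsilon^2>\kappa(\sup_{s\in\Sset}|s|^2+M^*)$. Consider the $T$-step problem from $s$ with terminal cost $|x_T|_P^2$. By~\eqref{eq:squares}, its value is at most $J^*(s)$.

This is a strictly convex parametric quadratic program. Its feasible parameters form a polyhedron, on which the minimizer is continuous and piecewise affine with finitely many pieces~\cite{bemporad}. The minimizer is therefore Lipschitz, and the value is continuous and at most $M^*$ on $\bar\Sset$.

By~\eqref{eq:detect}, the minimizer from $s\in\bar\Sset$ enters $\Ball(\epsilon)$ by time $T$. By~\eqref{eq:squares} and uniqueness, it follows $u=\Gamma x$ from then on. Continuing with this feedback gives an admissible infinite trajectory whose cost equals the value of the program, so it is optimal. This proves the continuity, Lipschitz and convergence statements.

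Let $z$ be another admissible trajectory of finite cost from $s$, and put $\Delta=z-z^*(s)$. The cost of $z^*(s)+\theta\Delta$ is a quadratic polynomial in $\theta$ with nonnegative slope at $0$ and leading coefficient $\sum_th(\Delta_t)$. Hence $g\ge\sum_th(\Delta_t)$. Now~\eqref{eq:detect} gives~\eqref{eq:growth}, and with it uniqueness.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Fix $\epsilon>0$ such that the balls of radius $3\epsilon$ lie in $\X$ and $\U$. By controllability there is a solution, linear in $a$, that starts at $a$ and is zero from time $\nu$ on. We call it the dead-beat response of $a$.

For small $x$ the dead-beat response of $x$ is admissible, and $V^j(0)=0$. Hence $H(x)\le c_0|x|^2$. By~\eqref{eq:detect}, the states and inputs of the plan attaining $H(x)$ have norm at most $\sqrt{\kappa(1+c_0)}\,|x|$. This is at most $\epsilon$ if $r_0$ is small. For small $r_0$ the feedback $u=\Gamma x$ is also admissible, so $J^*(x)=|x|_P^2$. This proves (i). The same estimate for the closed loop, whose cost is at most $W^j$, proves (iv) with $r_1=r_0/\sqrt{\kappa(1+c_0)}$.

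Add the dead-beat response of $a$ to the plan. The result is admissible for $|a|\leq r$, with a fixed $r>0$, and has the same terminal state. Its cost changes by a linear term plus at most $L|a|^2$. Enlarging $L$ so that $Lr^2\ge c_0r_0^2$ gives (ii).

By~\eqref{eq:squares}, the plan from $x\in\Ball(r_0)$ satisfies
\begin{equation}\label{eq:excess}
H(x)-J^*(x)=\sum_{k<p}|u_k-\Gamma x_k|_{\bar R}^2+\big(V^j(x_p)-|x_p|_P^2\big).
\end{equation}
The last bracket is nonnegative, since $V^j\geq J^*\geq|\cdot|_P^2$. Given $x'\in\Ball(r_0)$, put $a=x'-x$. Add to the plan the solution from $a$ that uses $u=\Gamma x$ for $p-\nu$ steps and then the dead-beat response of $\bar A^{p-\nu}a$. Its states and inputs have norm at most $C|a|\le2Cr_0$, uniformly in $p$. After reducing $r_0$, and $r_1$ with it, the sum is an admissible plan from $x'$ with the same terminal state. The sequence $(u_k-\Gamma x_k)_k$ changes by at most $C\lambda^p|a|$ in the norm that appears in~\eqref{eq:excess}. The triangle inequality and symmetry in $x$ and $x'$ give (iii), after enlarging $c_0$.
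\end{proof}

\subsection{Proof of Theorem~\ref{th:opt}}\label{app:opt}

Let $G$ and $W$ be the pointwise limits of the non-increasing sequences $G^j$ and $W^j$. They are convex, they satisfy $0\le W\le G$ and $G(0)=0$, and
\begin{equation}\label{eq:limitbellman}
W(x)\le h(x,u)+G(Ax+Bu)\qquad\text{for every admissible }(x,u).
\end{equation}
We first show that $G$ and $W$ agree to first order at the start of each limiting window. We then chain their directional derivatives along a limiting trajectory.

\emph{Step 1.} Let $w=\lim_kw_{t_k}^{j_k}\in\Omega$ start at $\xi$. We claim that $G^j$ and $W^j$ are eventually finite and converge uniformly near $\xi$, and that $G$ and $W$ have the same value and the same directional derivatives at $\xi$.

If $\xi\in\mathcal E$, it is interior to the convex hull of finitely many visited states. If $w$ is regular, Lemma~\ref{lem:smooth} with $\mathcal W=\{w\}$ shows that $G^{j_k}$ is finite on a ball of fixed radius about $x_{t_k}^{j_k}$ for large $k$. In both cases $G^j$ and $W^j$ are finite on a fixed neighborhood of $\xi$ for large $j$. They therefore converge uniformly on a smaller open neighborhood.

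By~\eqref{eq:decrease}, $G^{j+1}(x_t^j)\le V^j(x_t^j)\le W^j(x_t^j)$. Thus $G=W$ at every point of this neighborhood that is a limit of states $x_t^j$ with $j\to\infty$. In particular $G(\xi)=W(\xi)$.

Suppose that $\xi\in\mathcal E$. The states of finitely many iterations have a countable closure, which is nowhere dense. So every point of $\mathcal E$ is such a limit, and $G=W$ near $\xi$.

Suppose instead that $w$ is regular. The gradients of $G^{j_k}$ at $x_{t_k}^{j_k}$ are bounded, by Lemma~\ref{lem:convex}(i) with $\varphi=0$. Along a subsequence, \eqref{eq:smooth} passes to the limit, so $G$ is $L$-smooth at $\xi$. Lemma~\ref{lem:convex}(i) with $\varphi=W$ gives $\partial W(\xi)=\{\nabla G(\xi)\}$. This proves the claim.

The claim applies to the zero window. Hence $G$ is finite, and so Lipschitz, near the origin.

\emph{Step 2.} Suppose that $g^j\ge\epsilon>0$ along a subsequence. By a diagonal argument we may assume that, along it, $z_t^j\to\bar z_t$ for each $t\geq0$ and $w_t^j$ converges for each $t\ge1$. The limit trajectory is admissible and starts in $\bar\Sset$. Its cost is at most $M$, so $\bar x_t\to0$. Step 1 applies at every $\bar x_t$ with $t\ge1$. Passing to the limit in~\eqref{eq:decrease} gives
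\begin{equation}\label{eq:limiteq}
G(\bar x_t)=W(\bar x_t)=h(\bar z_t)+G(\bar x_{t+1}),\qquad t\ge1 .
\end{equation}
Since $G(\bar x_t)\to0$, along the subsequence we have
\begin{equation}\label{eq:limitcost}
J_0^j\le W^j(s^j)=h(z_0^j)+G^j(x_1^j)\longrightarrow h(\bar z_0)+G(\bar x_1)=\sum_{t\ge0}h(\bar z_t).
\end{equation}

\emph{Step 3.} Put $\Delta_t=z_t^*(\bar x_0)-\bar z_t$ and $d_t=x_t^*(\bar x_0)-\bar x_t$. Let $\alpha_0=0$. For $t\ge1$, let $\alpha_t$ be the common derivative of $G$ and $W$ at $\bar x_t$ in the direction $d_t$. We claim that
\begin{equation}\label{eq:chain}
\alpha_t\le\nabla h(\bar z_t)^\top\Delta_t+\alpha_{t+1},\qquad t\ge0 .
\end{equation}
For $t\ge1$, apply~\eqref{eq:limitbellman} to $\bar z_t+\theta\Delta_t$, subtract~\eqref{eq:limiteq}, divide by $\theta$, and let $\theta\downarrow0$.

For $t=0$, the input $u_0^j$ minimizes $h(s^j,u)+G^j(As^j+Bu)$ among admissible inputs. Compare it with the admissible input $u_0^j+\theta(u_0^*(s^j)-u_0^j)$. For small fixed $\theta>0$, Lemma~\ref{lem:opt} and Step 1 let us pass to the limit, which gives
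\[
h(\bar z_0)+G(\bar x_1)\le h(\bar z_0+\theta\Delta_0)+G(\bar x_1+\theta d_1).
\]
Differentiating at $\theta=0$ proves~\eqref{eq:chain} for $t=0$.

Since $G$ is Lipschitz near the origin and $d_t\to0$, we have $\alpha_t\to0$. Summing~\eqref{eq:chain} and using convexity of $h$ gives $\sum_th(\bar z_t)\le J^*(\bar x_0)$. By~\eqref{eq:limitcost} and continuity of $J^*$ on $\bar\Sset$, we get $\limsup g^j\le0$ along the subsequence. This contradiction shows that $g^j\to0$. The statement on trajectories follows from~\eqref{eq:growth}. \qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

The idea is that a nearly optimal iteration creates a local dip in the error of the predicted cost. The slopes of this dip bias the first input of later iterations that start nearby.

By Lemma~\ref{lem:local}, Assumptions~\ref{as:data}--\ref{as:feas} hold with $M=c_0r_1^2$, and $G^j$ is $L$-smooth at every state of iteration $j$. The proof of Theorem~\ref{th:regret}(a) thus applies with $j_0=1$ and constants that do not depend on the draws. This gives the upper bounds. The lower bounds on $\mathbb E\Reg_K$ follow from~\eqref{eq:lower} by summing over the blocks $(3^k,3^{k+1}]$. It remains to prove~\eqref{eq:lower}. The constants below are independent of $j$, $K$ and the draws.

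\emph{Step 1: properties of $F^j=W^j-J^*$.} By Lemma~\ref{lem:local}, $F^j$ is differentiable near $\Sset$, and $\sqrt{F^j}$ is Lipschitz with constant $\ell=c_0\lambda^N$. By~\eqref{eq:decrease},
\begin{equation}\label{eq:dip}
F^j(s^i)\le g^i\qquad\text{for }i<j .
\end{equation}

Next we bound $F^j$ from below. Observability gives $P\succ0$. The identity $(I+BR^{-1}B^\top P)\bar A=A$ shows that $\bar A$ is invertible. Let $Y^j$ be the set of states that appear in $\mathcal D^{j-1}$. Suppose that the convex combination $x=\sum_l\theta_ly_l$, with $y_l\in Y^j$, attains $V^{j-1}(x)$. Each stored cost is at least $|y_l|_P^2$, so
\[
V^{j-1}(x)-|x|_P^2\ge\sum_l\theta_l|y_l-x|_P^2\ge c\operatorname{dist}(x,Y^j)^2 .
\]
A plan from $s$ also satisfies $|x_N-\bar A^Ns|^2\le C\sum_{k<N}|u_k-\Gamma x_k|_{\bar R}^2$. By~\eqref{eq:excess}, it follows that $F^j(s)\ge c\operatorname{dist}(\bar A^Ns,Y^j)^2$.

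Let $d_0=\operatorname{dist}(0,\Sset)/2$ and $Z^j=\{y\in\bar A^{-N}Y^j:|y|\ge d_0\}$. By~\eqref{eq:detect}, each stored trajectory contributes a bounded number of points to $Z^j$. Hence there are $c_1,C_1>0$ with
\begin{equation}\label{eq:hole}
\sqrt{F^j(s)}\ge c_1\min\{d_0,\operatorname{dist}(s,Z^j)\}\quad(s\in\Sset),\qquad \#Z^j\le C_1j .
\end{equation}

Finally, write $\bar Av=Bb$, which is possible because $Av\in\operatorname{range}B$. Let $u_0$ be the first input of the plan from $s\in\Sset$, and let $x_1$ be its successor. For small $|\theta|$, the input $u_0+\theta(\Gamma v-b)$ is admissible at $s+\theta v$ and leads to the same $x_1$. By~\eqref{eq:squares},
\[
F^j(s+\theta v)\le|u_0-\Gamma s-\theta b|_{\bar R}^2+G^j(x_1)-|x_1|_P^2,
\]
with equality at $\theta=0$. The derivative along $v$ is therefore $\partial_vF^j(s)=-2b^\top\bar R(u_0-\Gamma s)$. Summing~\eqref{eq:squares} along the closed loop gives
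\begin{equation}\label{eq:slope}
g^j=\sum_{t\ge0}|u_t^j-\Gamma x_t^j|_{\bar R}^2\ge c\,|\partial_vF^j(s^j)|^2 .
\end{equation}

\emph{Step 2: cells.} Let $D$ be the side length of $\Sset$. Fix an integer $p\ge\max\{24\cdot2^mC_1,\,D/d_0\}$ and put $\eta=c_1/(12p)$. Divide $\Sset$ into $k^m$ cubic cells of side $\sigma=D/k$, where $k=\lceil K^{1/m}\rceil$. Then $\sigma\ge DK^{-1/m}/2$.

Call a cell \emph{occupied} if it contains some $s^i$ with $K<i\le2K$. Call it \emph{good} if one such $i$ has $g^i\le\eta^2\sigma^2$. Let $n_g$ be the number of good cells. The expected number of occupied cells is
\[
k^m\big(1-(1-k^{-m})^K\big)\ge k^m\big(1-e^{-K/k^m}\big)\ge K/2 .
\]
Suppose that $\mathbb En_g<K/4$. Then on average at least $K/4$ occupied cells are not good. Almost surely each $s^i$ lies in only one cell, so $\mathbb E\sum_{K<i\le2K}g^i\ge\eta^2\sigma^2K/4$, which gives~\eqref{eq:lower}. We may therefore assume that $\mathbb En_g\ge K/4$.

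\emph{Step 3: slopes in good cells.} Fix $j$ with $2K<j\le3K$. Call a cell \emph{crowded} if more than $p$ points of $Z^j$ lie within distance $\sigma/3$ of it. A point is this close to at most $2^m$ cells. By~\eqref{eq:hole}, at most $3\cdot2^mC_1K/p\le K/8$ cells are crowded.

Take a good cell that is not crowded, and a point $s^i$ that makes it good. The line through $s^i$ in the direction $v$ meets the cell in a segment of length $\sigma$. Place $p+1$ points on this segment with spacing $\sigma/p$. If each were within $\sigma/(3p)$ of $Z^j$, the cell would be crowded. So by~\eqref{eq:dip} and~\eqref{eq:hole}, one of them, $s'$, satisfies
\[
\sqrt{F^j(s')}\ge\frac{c_1\sigma}{3p}=4\eta\sigma,\qquad\text{while}\qquad\sqrt{F^j(s^i)}\le\eta\sigma .
\]
Translate the segment within the cell, orthogonally to $v$, by at most $\eta\sigma/\ell$. On each translate, $F^j$ takes a value at least $9\eta^2\sigma^2$ and a value at most $4\eta^2\sigma^2$. By the Cauchy--Schwarz inequality, the integral of $|\partial_vF^j|^2$ along it is at least $25\eta^4\sigma^3$. These translations form a set of $(m-1)$-dimensional measure at least $c\sigma^{m-1}$. For $m=1$ no translation is needed. Thus the integral of $|\partial_vF^j|^2$ over the cell is at least $c\sigma^{m+2}$.

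Both $F^j$ and $n_g$ are determined by $s^1,\ldots,s^{j-1}$, and $s^j$ is independent of these. By~\eqref{eq:slope},
\[
\mathbb Eg^j\ge c\,\mathbb E\int_\Sset|\partial_vF^j|^2\ge c\,\sigma^{m+2}\big(\mathbb En_g-K/8\big)\ge cK^{-2/m}.
\]
Summing over $2K<j\le3K$ proves~\eqref{eq:lower}. \qed

\end{document}
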